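\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Np}{\mathcal{N}_+}
\newcommand{\ip}[2]{\langle #1,#2\rangle_+}

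\title{A short proof of the spectral bound for a fully algebraic\\ domain decomposition preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short and self-contained proof is given of the spectral bound for Spillane's algebraic preconditioner $\bH(\tau)$, which combines a GenEO coarse space with the Woodbury identity. The assumptions are the original ones: the matrix $\bA$ is symmetric positive definite, the subdomains have at least minimal overlap, and the threshold satisfies $\tau>1$. The eigenvalues of $\bH(\tau)\bA$ are shown to lie in $[((\Np+1)\tau)^{-1},\,\Np+1]$, where $\Np$ is a coloring constant. This implies the original result, which has $1+2\Np$ in place of $\Np+1$ in the lower bound. The usual energy estimate for the coarse component of a stable splitting is not needed: the coarse correction is handled by computing a $2\times2$ determinant.
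\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a linear system $\bA\bx_*=\bb$ whose matrix $\bA\in\mathbb R^{n\times n}$ is symmetric positive definite (spd). Two-level Schwarz methods with spectral coarse spaces, such as GenEO, solve it at a guaranteed rate if a splitting of $\bA$ into local symmetric positive semi-definite (spsd) matrices is at hand (see \textit{e.g.} \cite{GenEO,DJN,AGP,AG}). In \cite{Toward}, Spillane constructed a preconditioner $\bH(\tau)$ that does not require such a splitting of $\bA$. The main theorem there states that, for subdomains with at least minimal overlap and any threshold $\tau>1$,
\begin{equation}
\label{eq:old}
\lambda(\bH(\tau)\bA)\in\left[\big((1+2\Np)\tau\big)^{-1},\ \Np+1\right],
\end{equation}
where $\lambda(\cdot)$ stands for any eigenvalue and $\Np$ is the coloring constant of an auxiliary matrix $\bA_+$.

Nearly all the work behind \eqref{eq:old} lies in the same bound for an additive two-level preconditioner for $\bA_+$. Both \cite{Toward} and its full length version \cite{AWG} quote that bound from the abstract GenEO theory \cite{Abstract}, which treats projected preconditioners first and additive ones afterwards. The standard direct route to such bounds has three stages \cite{GenEO,DJN,AG}. First, local spectral projections split a vector into local components of controlled energy and a coarse remainder. Second, the energy of the remainder is estimated by a coloring argument. Third, Lions' lemma \cite[Chapter 2]{TW}, or the fictitious space lemma, turns this stable splitting into an eigenvalue bound. In the present notation the outcome is the lower bound $(2+(1+2\Np)\tau)^{-1}$ (see \textit{e.g.} \cite[Section 3.2]{AJ}), which is still a little weaker than \eqref{eq:old}. The recent analysis of spectral coarse spaces in \cite{KSA} relies on two-grid theory instead, but it concerns multiplicative coarse corrections.

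In this note, it is observed that the coarse remainder never has to be formed or estimated. Consider a plane spanned by a coarse vector and by a vector that is $\bA_+$-orthogonal to the coarse space. On it, the quadratic form of the two-level operator for $\bA_+$ has determinant at least $1/\tau$. The upper bound $\Np+1$ therefore yields the lower bound $((\Np+1)\tau)^{-1}$. The other ingredients are known, and each takes a few lines once it is written in the local eigenbases. Only textbook linear algebra is used without proof.

Section~\ref{sec:theory} recalls the preconditioner and contains the whole proof. Section~\ref{sec:illustration} illustrates the improved constant, and Section~\ref{sec:conclusion} concludes.

\section{Definition of the preconditioner and proof of the bound}
\label{sec:theory}

All the definitions in this section come from \cite{Toward}. The subdomains are described in Subsection~\ref{sub:dd} and the matrix $\bA_+$ in Subsection~\ref{sub:Aplus}. Subsection~\ref{sub:Hplus} proves the bound for the two-level preconditioner for $\bA_+$, and this is where the simplification takes place. Subsection~\ref{sub:H} deduces the main theorem.

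\subsection{Subdomains and partition of unity}
\label{sub:dd}

\begin{definition}
\label{def:dd}
The subdomains are non-empty sets $\Omega^1,\dots,\Omega^N$ whose union is $\{1,\dots,n\}$. Set $m_{ij}:=\#\{s;\ \{i,j\}\subset\Omega^s\}$. The subdomains have \emph{at least minimal overlap} if $m_{ij}\ge1$ whenever $A_{ij}\ne0$. For each $s$, let $n^s:=\#\Omega^s$, let $\bR^s\in\mathbb R^{n^s\times n}$ consist of the rows of the identity matrix $\bI$ that are indexed by $\Omega^s$, and let
\[
\bD^s:=\bR^s\operatorname{diag}(1/m_{11},\dots,1/m_{nn})\,{\bR^s}^\top .
\]
\end{definition}

At least minimal overlap is assumed from here on. Since index $i$ belongs to exactly $m_{ii}$ subdomains,
\begin{equation}
\label{eq:pou}
\sum_{s=1}^N{\bR^s}^\top\bD^s\bR^s=\bI .
\end{equation}

\subsection{The matrices $\bA_+$ and $\bA_-$}
\label{sub:Aplus}

\begin{definition}
Let $\bB$ have entries $B_{ij}:=A_{ij}/m_{ij}$ if $A_{ij}\neq0$ and $B_{ij}:=0$ otherwise, and let $\bB^s:=\bR^s\bB{\bR^s}^\top$. Let $\bA^s_+$ be obtained by replacing the negative eigenvalues with zero in an orthogonal diagonalization of $\bB^s$, and let $\bA^s_-:=\bA^s_+-\bB^s$. These spsd matrices are assembled into
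\begin{equation}
\label{eq:Aplus}
\bA_+:=\sum_{s=1}^N{\bR^s}^\top\bA^s_+\bR^s,\qquad
\bA_-:=\sum_{s=1}^N{\bR^s}^\top\bA^s_-\bR^s .
\end{equation}
\end{definition}

The $(i,j)$ entry of $\bA_+-\bA_-=\sum_s{\bR^s}^\top\bB^s\bR^s$ is $m_{ij}B_{ij}=A_{ij}$. Hence $\bA_+=\bA+\bA_-$ is spd, and $\ip{\bx}{\bz}:=\bx^\top\bA_+\bz$ is an inner product.

\subsection{Spectral bound for the two-level preconditioner for $\bA_+$}
\label{sub:Hplus}

In this subsection, lengths and orthogonality in $\mathbb R^n$ refer to $\ip{\cdot}{\cdot}$. The GenEO eigenvalue problem in subdomain $s$ is
\begin{equation}
\label{eq:gevp}
(\bD^s)^{-1}\bA^s_+(\bD^s)^{-1}\by=\lambda\,\bR^s\bA_+{\bR^s}^\top\by .
\end{equation}
The matrix on the left is spsd and the one on the right is spd. So there are eigenpairs $(\lambda^s_j,\by^s_j)$, $j=1,\dots,n^s$, such that $\lambda^s_j\ge0$ and the $\by^s_j$ form an $\bR^s\bA_+{\bR^s}^\top$-orthonormal basis of $\mathbb R^{n^s}$. For each $s$, the vectors $\bu^s_j:={\bR^s}^\top\by^s_j$ are then orthonormal in $\mathbb R^n$.

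\begin{definition}
\label{def:Hplus}
For $\tau>1$, the coarse space is $V^0:=\operatorname{span}\{\bu^s_j;\ \lambda^s_j<\tau^{-1}\}$, where $s$ runs over all subdomains. With a basis of $V^0$ in the rows of $\bR^0$, let
\[
\bH_+(\tau):=\sum_{s=0}^N{\bR^s}^\top(\bR^s\bA_+{\bR^s}^\top)^{-1}\bR^s ,
\]
the term $s=0$ being zero if $V^0=\{\mathbf 0\}$. Let $\Np$ be the least number of colors in a coloring of the subdomains such that $\bR^s\bA_+{\bR^t}^\top=\mathbf 0$ whenever $s\ne t$ share a color.
\end{definition}

The normalization of the eigenvectors means that $(\bR^s\bA_+{\bR^s}^\top)^{-1}=\sum_j\by^s_j{\by^s_j}^\top$ for $s\ge1$. Thus, with $\bP$ the orthogonal projection onto $V^0$,
\[
\bH_+(\tau)\bA_+=\bP+\bT,\qquad\text{where}\quad \bT\bx:=\sum_{s,j}\ip{\bx}{\bu^s_j}\,\bu^s_j .
\]
Both $\bP$ and $\bT$ are self-adjoint and positive semi-definite for $\ip{\cdot}{\cdot}$.

\begin{theorem}
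\label{th:Hplus}
In the setting above, for any $\tau>1$ and any unit vector $\bx$,
\begin{equation}
\label{eq:Hplus}
\big((\Np+1)\tau\big)^{-1}\ \le\ \ip{\bx}{\bH_+(\tau)\bA_+\bx}\ \le\ \Np+1 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: upper bound.} The vectors $\bu^s_j$ from all the subdomains of one color form an orthonormal family. Bessel's inequality, applied once per color, gives $\ip{\bx}{\bT\bx}=\sum_{s,j}\ip{\bx}{\bu^s_j}^2\le\Np$. The projection $\bP$ adds at most $1$.

\medskip
\emph{Step 2: vectors orthogonal to $V^0$.} Let $\bw\perp V^0$ be a unit vector, and expand $\bD^s\bR^s\bw=\sum_jc^s_j\by^s_j$. By \eqref{eq:pou}, $\bw=\sum_{s,j}c^s_j\bu^s_j$. By \eqref{eq:gevp} and \eqref{eq:Aplus},
\[
\sum_{s,j}\lambda^s_j(c^s_j)^2=\sum_s(\bR^s\bw)^\top\bA^s_+(\bR^s\bw)=1 .
\]
Since $\ip{\bw}{\bu^s_j}=0$ unless $\tau\lambda^s_j\ge1$, the Cauchy--Schwarz inequality gives
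\begin{equation}
\label{eq:perp}
1=\ip{\bw}{\bw}^2=\Big(\sum_{\tau\lambda^s_j\ge1}c^s_j\ip{\bw}{\bu^s_j}\Big)^2
\le\Big(\sum_{s,j}\tau\lambda^s_j(c^s_j)^2\Big)\Big(\sum_{s,j}\ip{\bw}{\bu^s_j}^2\Big)
=\tau\,\ip{\bw}{\bT\bw}.
\end{equation}

\medskip
\emph{Step 3: lower bound.} The quantity $\ip{\bx}{(\bP+\bT)\bx}$ is at least $1$ if $\bx\in V^0$, and at least $1/\tau$ if $\bx\perp V^0$. Any other $\bx$ lies in a plane spanned by unit vectors $\bp\in V^0$ and $\bw\perp V^0$. In the orthonormal basis $(\bp,\bw)$ of this plane, the quadratic form of $\bP+\bT$ has the spsd matrix
\[
\bG=\begin{pmatrix}1+a&b\\ b&d\end{pmatrix},\qquad
a=\ip{\bp}{\bT\bp},\quad b=\ip{\bp}{\bT\bw},\quad d=\ip{\bw}{\bT\bw}.
\]
Here $ad\ge b^2$ because $\bT$ is positive semi-definite, and $d\ge1/\tau$ by \eqref{eq:perp}. Therefore
\[
\det\bG=d+(ad-b^2)\ge1/\tau .
\]
By Step 1 the larger eigenvalue of $\bG$ is at most $\Np+1$. So the smaller one is at least $((\Np+1)\tau)^{-1}$, and so is $\ip{\bx}{(\bP+\bT)\bx}$.
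\end{proof}

\subsection{Spectral bound for the preconditioner for $\bA$}
\label{sub:H}

\begin{definition}
\label{def:H}
Write $\bA_-=\bV_-\bL_-\bV_-^\top$, where the diagonal matrix $\bL_-$ holds the positive eigenvalues of $\bA_-$ and $\bV_-^\top\bV_-$ is the identity. The preconditioner of \cite{Toward} is
\[
\bH(\tau):=\bH_+(\tau)+\bW,\quad\text{with}\quad
\bW:=\bA_+^{-1}\bV_-\bS^{-1}\bV_-^\top\bA_+^{-1},\quad
\bS:=\bL_-^{-1}-\bV_-^\top\bA_+^{-1}\bV_- .
\]
If $\bA_-=\mathbf 0$, then $\bW:=\mathbf 0$.
\end{definition}

To see that $\bS$ is invertible, note that $\bA$ and $\bS$ are the two Schur complements of
\[
\begin{pmatrix}\bA_+&\bV_-\\ \bV_-^\top&\bL_-^{-1}\end{pmatrix}.
\]
This block matrix is spd because $\bL_-^{-1}$ and $\bA$ are. Hence $\bS$ is spd and $\bW$ is spsd. Expressing the upper left block of its inverse through each Schur complement in turn gives the Woodbury identity \cite{Woodbury}:
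\begin{equation}
\label{eq:wood}
\bA^{-1}=\bA_+^{-1}+\bW .
\end{equation}

\begin{theorem}
\label{th:main}
Let $\bA$ be spd, let the subdomains have at least minimal overlap, and let $\tau>1$. Then
\[
\lambda(\bH(\tau)\bA)\in\left[\big((\Np+1)\tau\big)^{-1},\ \Np+1\right].
\]
In particular, \eqref{eq:old} holds.
\end{theorem}

\begin{proof}
Let $\gamma\le1\le\Gamma$ be the endpoints of the interval, and let $\preceq$ be the order of quadratic forms. By homogeneity and the substitution $\bx=\bA_+^{-1}\bz$, estimate \eqref{eq:Hplus} reads
\[
\gamma\bA_+^{-1}\preceq\bH_+(\tau)\preceq\Gamma\bA_+^{-1}.
\]
Adding $\gamma\bW\preceq\bW\preceq\Gamma\bW$ and using \eqref{eq:wood} gives $\gamma\bA^{-1}\preceq\bH(\tau)\preceq\Gamma\bA^{-1}$. So the matrix $\bA^{1/2}\bH(\tau)\bA^{1/2}$, which is similar to $\bH(\tau)\bA$, has its eigenvalues in $[\gamma,\Gamma]$.
\end{proof}

\begin{remark}[Origin of the ingredients]
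Step 1 is the classical coloring bound \cite[Section 2.5.1]{TW}. Inequality \eqref{eq:perp} is the known GenEO bound for the projected, or deflated, operator \cite{AGP,Abstract}. Its proof above merges the local estimate of \cite{GenEO} with the Cauchy--Schwarz argument of Lions' lemma, and working in coordinates removes the local projections. The passage from $\bA_+$ to $\bA$ in Theorem~\ref{th:main} is the one in \cite{Toward}.

The contribution of this note is Step 3, which takes the place of the two-level stable splitting. Restricting a quadratic form to a plane is an old device, used for instance to prove Wielandt's inequality \cite[Section 7.4]{HJ}. Lower bounds based on properties of the coarse projection have also been studied for augmented matrix preconditioners \cite{LP}. I am not aware of an earlier use of the determinant to obtain the additive bound from the projected one.
\end{remark}

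\section{Illustration}
\label{sec:illustration}

The first test case of \cite{Toward} is an elasticity problem with $\Np=3$ and $\tau=10$. There, \eqref{eq:old} gives the interval $[1/70,4]$ and Theorem~\ref{th:main} gives $[1/40,4]$, so the bound on the condition number drops from $280$ to $160$. The extreme eigenvalues reported in \cite{Toward}, $0.24$ and $2.93$, lie well inside both intervals.

A small example shows that Step 3 loses almost nothing for large $\tau$. In the Euclidean plane, let $\bP$ project onto the first axis and let
\[
\bT=\bv\bv^\top,\qquad \bv=\big((\Np-\tau^{-1})^{1/2},\ \tau^{-1/2}\big)^\top .
\]
The bounds on $\bT$ from Steps 1 and 2 both hold. The matrix $\bP+\bT$ has trace $\Np+1$ and determinant $1/\tau$, so its smaller eigenvalue is asymptotic to $((\Np+1)\tau)^{-1}$ as $\tau\to\infty$. Consequently, these two bounds alone cannot give a constant smaller than $\Np+1$ in the lower estimate for all $\tau$. It is not claimed that this example arises from a choice of $\bA$ and of subdomains.

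\section{Conclusion}
\label{sec:conclusion}

The spectral bound of \cite{Toward} has been proved under its original assumptions, with $1+2\Np$ improved to $\Np+1$. The appeal to the abstract GenEO theory is replaced by Bessel's inequality, the Cauchy--Schwarz inequality and a $2\times2$ determinant. The argument uses exact local and coarse solves, as $\bH(\tau)$ does. The singular and inexact local solvers that \cite{Abstract} also covers have not been considered.

\end{document}
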